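\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Rescaling-Invariant PAC-Bayes Bounds:\\ Can the Lifted KL Be Computed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for ReLU networks become invariant to neuron-wise rescaling when the KL divergence is measured after the path+sign lift. This lifted KL has been regarded as intractable, and replaced by an upper bound optimized over deterministic rescalings. We show that the upper bound can be off by an arbitrarily large factor, and that the lifted KL itself can be computed. For a centered diagonal Gaussian prior and any diagonal Gaussian posterior, a randomized polynomial-time algorithm evaluates it to any prescribed precision on fully-connected networks of any depth and widths. On arbitrary architectures, we evaluate it within one nat per hidden neuron. Both tasks become NP-hard if the prior is not centered.
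\end{abstract}

\section{Introduction}

PAC-Bayes theory is one of the few sources of non-vacuous guarantees for neural networks \cite{McAllester,DR,Alquier}. Its complexity term $D:=\KL(Q\|P)$ compares a posterior $Q$ with a prior $P$ on the weights. For ReLU networks, part of this term pays for neuron-wise rescalings that have no effect on the predictor. Rouchouse, Gonon, Gribonval and Guedj \cite{RGGG} remove that part by pushing both distributions through the rescaling-invariant path+sign lift $\psi$. They prove that every term of the chain
\begin{equation}\label{eq:chain}
K:=\KL(\psi_\sharp Q\|\psi_\sharp P)
\le\inf_{\bm\lambda,\bm\lambda'}\KL(\diamond^{\bm\lambda}_\sharp Q\|\diamond^{\bm\lambda'}_\sharp P)
\le J^\star:=\inf_{\lambda,\lambda'}\KL(\diamond^{\lambda}_\sharp Q\|\diamond^{\lambda'}_\sharp P)
\le D
\end{equation}
gives a valid bound. The first infimum is over stochastic rescalings and the second over deterministic ones. Their main theorem shows that, for a centered Gaussian prior, block coordinate descent converges to $J^\star$. They regard the two smaller terms as intractable in general, and ask whether the stochastic infimum is attained, whether it equals $K$, and how to approximate it.

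\textbf{A motivating example.}
Take $f_w(x)=w_2\max(w_1x,0)$, $P=\N(0,\Id)$ and $Q=\N(1,s^2)\otimes\N(0,1)$. A deterministic rescaling cannot change the relative precision with which $Q$ fixes $w_1$, and so $J^\star\ge\frac12\log(1+s^{-2})$. Yet the product $w_1w_2$ stays diffuse, and $K$ remains bounded as $s\to0$ (Proposition~\ref{prop:logdet}). The proxy $J^\star$ therefore does not approximate $K$ within any factor.

\textbf{Two lines of earlier work.}
The first line \emph{selects a point} on each rescaling orbit. Besides \cite{RGGG}, it includes equi-normalization \cite{ENorm} and recent schemes for training and for Laplace approximations \cite{LVG,LNV,PalRai}. The second line \emph{passes to the quotient}. In the spirit of \cite{Lyle}, Aladrah and Anselmi \cite{AA} and Honavar et al.\ \cite{Honavar} split $D$ into a quotient term and a term within fibers. The latter also show that the quotient term is the least KL among posteriors with a given pushforward. These identities are exact, but to our knowledge no polynomial-time approximation of $K$ was known for deep networks.

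We obtain one by answering three questions, for diagonal Gaussian $P$ and $Q$.

\textbf{Q1 --- Representation (Section~\ref{sec:rep}).}
\emph{What has to be computed?} The lifted KL is the expected log-ratio of two integrals along the orbit, with one variable per hidden neuron. The stochastic infimum is attained and equals $K$. This step adapts known arguments.

\textbf{Q2 --- Comparison (Section~\ref{sec:comp}).}
\emph{Is there a proxy with a guaranteed error?} Replacing the posterior integral by the determinant of a weighted graph Laplacian changes $K$ by less than one nat per hidden neuron, for every architecture and all means and variances.

\textbf{Q3 --- Computation (Section~\ref{sec:algo}).}
\emph{Can the error be made arbitrarily small?} Our main result, Theorem~\ref{thm:main}, computes $K$ to any precision in randomized polynomial time when the prior is centered. It covers all layered fully-connected networks and all sufficiently well-connected architectures. For priors that are not centered, approximating $K$ or $J^\star$ is NP-hard.

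\textbf{Outline.}
Section~\ref{sec:bg} sets up notation, Sections~\ref{sec:rep}--\ref{sec:algo} treat the three questions, and Section~\ref{sec:ccl} lists what remains open. The appendices contain the proofs.

\section{Background}\label{sec:bg}

\subsection{DAG--ReLU networks and the path+sign lift}

A network is a directed acyclic graph (DAG) $G=(V,E)$. Its sources are inputs, its sinks are outputs, and the remaining neurons form the hidden set $H$. Biases are edges leaving a constant input. We write $m=|E|$ and $h=|H|\ge1$. In a \emph{layered fully-connected network} (LFCN), consecutive layers are completely joined, and in each layer either all neurons have a bias or none does.

Define $B\in\R^{E\times H}$ by $(Bz)_{u\to v}=z_v-z_u$, with $z=0$ outside $H$. Summing along a path from an input gives $\|z\|_\infty\le\|Bz\|_1$. Rescaling by $\lambda=e^z$ is the map
\[
\diamond^\lambda(w)=e^{Bz}w,\qquad w\in\R^E,
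\]
where exponentials and products are coordinatewise. It preserves the predictor $f_w$. In a \emph{stochastic} rescaling, $\bm\lambda$ is random and may depend on $w\sim Q$, and $\diamond^{\bm\lambda}_\sharp Q$ is the law of $\diamond^{\bm\lambda}(w)$. The lift is $\psi(w)=(\Phi(w),\sgn w)$, where $\Phi(w)$ lists the products of weights along all input--output paths \cite{SG,RGGG}.

Let $\Pi=B(B^\top B)^{-1}B^\top$ and $r(G)=\max_e\Pi_{ee}$. This is the largest effective resistance of an edge when all edges are unit resistors and all non-hidden neurons are grounded.

\subsection{PAC-Bayes bounds}

Consider a loss in $[0,1]$, with population risk $L$ and empirical risk $\hat L$ on $n$ independent samples. Fix $P$ and $t>0$ in advance. With probability at least $1-\delta$, every $Q\ll P$ satisfies \cite{Alquier,RGGG}
\begin{equation}\label{eq:pb}
\E_QL\le\E_Q\hat L+\frac t{8n}+\frac{K+\log(1/\delta)}t .
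\end{equation}
Unless stated otherwise,
\begin{equation}\label{eq:gauss}
P=\N(0,\diag(\sigma_e^2)),\qquad Q=\N(\mu,\diag(s_e^2)),\qquad \sigma_e,s_e>0 .
\end{equation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. Running time counts real arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and uniform or Gaussian draws.

\section{Representation: the lifted KL through orbit integrals}\label{sec:rep}

The measure $\nu(dw)=\prod_e dw_e/|w_e|$ is invariant under rescaling. Let $\rho_Q$ be the density of $Q$ with respect to $\nu$. The \emph{orbit integral} and the \emph{orbit law} of $Q$ at $w$ are
\[
Z_Q(w)=\int_{\R^H}\rho_Q(e^{Bz}w)\,dz,\qquad \pi^Q_w(z)=\frac{\rho_Q(e^{Bz}w)}{Z_Q(w)} .
\]
We use the same notation for $P$.

\begin{proposition}[Orbit formula]\label{prop:orbit}
\leavevmode
\begin{enumerate}
\item Let $P,Q$ be any distributions under which all weights are almost surely nonzero. The stochastic infimum in \eqref{eq:chain} is attained and equals the lifted divergence. This holds for every divergence that satisfies data processing.
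\item Let $P,Q$ be diagonal Gaussians with arbitrary means. If $w\sim Q$ and $z\sim\pi^P_w$, then $e^{Bz}w$ has law $Q'=(Z_Q/Z_P)P$, and
\begin{equation}\label{eq:orbit}
K=\KL(Q'\|P)=\E_Q[\log Z_Q-\log Z_P].
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:orbit}. Its ingredients are known. Ratios of orbit integrals go back to Wijsman \cite{Wijsman}, the fibers of $\psi$ were identified by Stock and Gribonval \cite{SG}, and $Q'$ is the fiber-symmetrized posterior of \cite{Honavar}. Taking $P=Q$ gives the \emph{resampling identity}, a form of the Nishimori identity of Bayesian inference:
\begin{equation}\label{eq:resample}
w\sim Q,\quad z\sim\pi_w^Q\qquad\Longrightarrow\qquad e^{Bz}w\sim Q .
\end{equation}

\section{Comparison: a log-determinant proxy}\label{sec:comp}

Give each edge the conductance $I_e=2+\mu_e^2/s_e^2$, and set
\[
\Delta=B^\top\diag(I_e)B,\qquad
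K_0=\E_Q[\log\rho_Q-\log Z_P]+\frac h2\log(2\pi e)-\frac12\log\det\Delta .
\]
The Laplacian $\Delta$ is the Fisher information of $Q$ with respect to $\log\lambda$, as in estimation problems on graphs \cite{HCMC}.

\begin{proposition}[Accuracy of the two proxies]\label{prop:logdet}
Let $G$ be any DAG.
\begin{enumerate}
\item Every pair \eqref{eq:gauss} satisfies $K_0\le K\le K_0+\frac h2\log7$.
\item There is a sequence of pairs \eqref{eq:gauss} along which $K$ is bounded and $J^\star\to\infty$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:logdet} proves this by bounding the entropy of the orbit law from below through its Fisher information, and from above through a least-squares estimator.

\section{Computation: the lifted KL in polynomial time}\label{sec:algo}

\subsection{Why the posterior is the difficult part}

For a centered prior, the integrand of $Z_P$ is log-concave in $z$. This is the convexity that \cite{RGGG} uses for optimization, and it also allows integration. The posterior lacks it. When $s_e=1$, edge $e$ contributes the curvature $2w_e^2-\mu_ew_e$, which is negative for $0<w_e<\mu_e/2$. This can happen on a constant fraction of the edges. However, \eqref{eq:orbit} only requires $Z_Q(w)$ for \emph{typical} $w\sim Q$.

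\subsection{Main result}

\begin{theorem}[Computing the lifted KL]\label{thm:main}
Let $P,Q$ be as in \eqref{eq:gauss} and let $\eps,\delta\in(0,1)$. In items 1 and 2, the algorithm is randomized, runs in time polynomial in $m$, $D$, $1/\eps$ and $\log(1/\delta)$, and succeeds with probability at least $1-\delta$.
\begin{enumerate}
\item (Arbitrary precision) Let $G$ be an LFCN of any depth and widths, or any DAG with $r(G)\le c/\log(m(1+D)/\eps)$. One can compute $\hat K$ such that
\[
K\le\hat K\le K+\eps .
\]
\item (Arbitrary architecture) For every DAG, one can compute $\hat K$ such that $K\le\hat K\le K+h$.
\item (Centering is necessary) Fix $a\ge0$. If $P$ may have a nonzero mean, it is NP-hard to output a number in $[K-m^a,\,J^\star+m^a]$. This holds for LFCNs with two hidden layers, isotropic $Q$, and $D\le\poly(m)$.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:main}. The parameter $D$ controls the size of the input. It is $O(m)$ when the means and log-variances are bounded, and it grows only logarithmically as $s_e\to0$. Since $K$ is rescaling-invariant, one may first reduce $D$ by the descent of \cite{RGGG}.

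\medskip\noindent\textbf{Takeaway.}
On fully-connected networks with a pair \eqref{eq:gauss}, the two smallest terms of \eqref{eq:chain} are equal and computable. The bound \eqref{eq:pb} holds with $\hat K$ in place of $K$ with probability at least $1-2\delta$, and it exceeds the exact lifted bound by at most $\eps/t$.

\subsection{The algorithm: wide segments, then narrow layers}

In a run of wide layers, each neuron averages many curvatures. The integrand is then log-concave on an explicit polytope that carries almost all the mass. Local log-concavity has been used in a similar way for posterior computation in \cite{NW}.

Narrow layers have few variables, and we cross them with a particle filter. As in auxiliary particle filters \cite{PS}, the particles are steered by an estimate that looks ahead, here by least squares on the remaining layers. The main technical point is that $2^{O(k)}$ times a polynomial number of particles suffices for layers of width below $k$, \emph{uniformly in the ratios $\mu_e/s_e$}. The two methods therefore meet at a logarithmic width.

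\begin{algorithm}[H]
\caption{Lifted KL of an LFCN}
\begin{algorithmic}[1]
\State Set $T=\lceil C(m+D)^2/\eps^2\rceil$, $\eta=c\eps/(mT)$ and $k=\lceil C\log(m/\eta)\rceil$.
\State Cut the network into segments at the hidden layers of width below $k$.
\For{$i=1,\dots,T$}
\State Draw $w\sim Q$, and estimate $Z_P(w)$ by log-concave integration (Appendix~\ref{app:prior}).
\State Estimate $Z_Q(w)$ by the particle filter of Appendix~\ref{app:filter}, with one step per segment.
\EndFor
\State \textbf{Output:} the average of the estimates of $\log(Z_Q/Z_P)$, plus $\eps/2$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}\label{sec:ccl}

For centered Gaussian priors and diagonal Gaussian posteriors, the lifted KL of a fully-connected ReLU network can be evaluated in polynomial time, so no proxy is needed in principle. The result has three limits. The exponents are large, and we make no claim about practical speed. For general DAGs with large effective resistances, we only guarantee an error of $h$ nats. Finally, we use the independence and Gaussianity of the posterior weights, which the minimization in \cite{RGGG} does not need. Arbitrary precision on all DAGs, and correlated posteriors, remain open.

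\appendix

\section{Proof of Proposition~\ref{prop:orbit}}\label{app:orbit}

\paragraph{Item 1.}
Choose one incoming edge for each hidden neuron, and call this set $\mathcal T$. In topological order, the rows of $B$ indexed by $\mathcal T$ form a triangular matrix with unit diagonal. Hence the orbit of any $w$ with nonzero entries contains a unique point $\varsigma(w)$ whose entries on $\mathcal T$ have modulus one.

This point is a measurable function of $\psi(w)$. Its signs are those of $w$. For an edge $e=u\to v$, take the path in $\mathcal T$ from an input to $u$, then $e$, then a fixed continuation from $v$ to an output. If $v$ is an output, $|\varsigma(w)_e|$ is the modulus of the product of $w$ along this path. Otherwise, divide that modulus by the one for the path in $\mathcal T$ to $v$ followed by the same continuation.

By data processing, the divergence between $\varsigma_\sharp Q$ and $\varsigma_\sharp P$ is at most the lifted divergence. These two laws are stochastic rescalings of $Q$ and $P$. Conversely, stochastic rescaling preserves the law of $\psi(w)$, so data processing shows that no pair of rescalings does better than the lifted divergence.

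\paragraph{Item 2.}
Let $\varphi$ be the standard Gaussian density. Then $\rho_Q=\prod_e\rho_e$, where
\[
\rho_e(w_e)=\frac{|w_e|}{s_e}\,\varphi\Big(\frac{w_e-\mu_e}{s_e}\Big)\le1+\frac{|\mu_e|}{s_e},
\qquad \int_\R\rho_e(e^tw_e)\,dt\le1 .
\]
Using $(Bz)_{\mathcal T}$ as integration variable gives
\begin{equation}\label{eq:Zupper}
0<Z_Q\le\prod_e(1+|\mu_e|/s_e),
\end{equation}
and likewise for $P$. Both $Z_P$ and $\nu$ are invariant. So for measurable $f\ge0$, the substitution $w'=e^{Bz}w$ gives
\[
\iint f(e^{Bz}w)\,\rho_Q(w)\frac{\rho_P(e^{Bz}w)}{Z_P(w)}\,dz\,\nu(dw)
=\int f(w')\,\frac{Z_Q(w')}{Z_P(w')}\,\rho_P(w')\,\nu(dw').
\]
This identifies $Q'$. Its density with respect to $P$ is invariant, hence a function of $\varsigma$, hence of $\psi$. Therefore $\KL(Q'\|P)=\KL(\psi_\sharp Q'\|\psi_\sharp P)=K$. Invariant functions have the same law under $Q$ and $Q'$, which gives \eqref{eq:orbit}.\qed

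\paragraph{Remark (submatrices).}
The same proof gives finiteness and \eqref{eq:resample} for a submatrix of $B$, provided that every retained neuron keeps an incoming edge, or that every retained neuron keeps an outgoing edge.

\section{Proof of Proposition~\ref{prop:logdet}}\label{app:logdet}

Dividing each coordinate by $s_e$ commutes with rescaling and preserves the values of $\rho_Q$ and $Z_Q$. In arguments that involve only $Q$, we therefore take $s_e=1$ and drop the index $Q$.

\subsection{Estimates for a single weight}

\begin{lemma}\label{lem:scalar}
Let $w=\mu+g$ with $g\sim\N(0,1)$. Put $I=2+\mu^2$, $\rho(w)=|w|\varphi(w-\mu)$, $Y=\log|w|-\log\max(1,|\mu|)$ and $X=Y-\E Y$.
\begin{enumerate}
\item[(i)] $\E X^2\le7/I$.
\item[(ii)] There is an event $O$, determined by $w$, such that $\E[e^{|Y|/2}1_O]\le Ce^{-cI}$, and $|Y|\le\min(1,4|g|/\sqrt I)$ outside $O$.
\item[(iii)] $\E e^{\theta X}\le e^{C\theta^2/I}$ for $|\theta|\le1/4$.
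\item[(iv)] $\E[\rho(w)/\rho(e^tw)]\le e^{CIt^2}$ for $|t|\le1/4$.
\item[(v)] Let $\kappa_\tau(w)=\min_{|t|\le\tau}(2e^{2t}w^2-\mu e^tw)$, the least second derivative of $t\mapsto-\log\rho(e^tw)$ on $[-\tau,\tau]$. Then $\E e^{-\kappa_{1/25}(w)/6}\le\sqrt{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $w^2$ is chi-square with $1+2N$ degrees of freedom, where $N$ is Poisson with mean $a=\mu^2/2$. Given $N$, $\log w^2$ has variance $\sum_{j\ge N}(j+\frac12)^{-2}$. Its conditional mean increases by $(N+\frac12)^{-1}$ when $N$ increases by one. The Poisson Poincar\'e inequality $\Var f(N)\le a\E(f(N+1)-f(N))^2$ and the identity $a\E f(N)=\E[Nf(N-1)]$ give
\[
4\E X^2\le\E\Big[\sum_{j\ge N}\frac1{(j+\frac12)^2}+\frac N{(N-\frac12)^2}\Big]\le\E\frac{10}{N+1}=\frac{10(1-e^{-a})}a .
\]
Here the bracket equals $\pi^2/2$ at $N=0$ and is at most $5/N$ otherwise, and $a=0$ is read as a limit. Since $I=2(1+a)$, we get $I\,\E X^2\le5\big(1+a^{-1}\int_0^ate^{-t}dt\big)\le5(1+1/e)<7$.

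(ii) As $\E|w|^{-3/4}\le C$, we have $\E e^{3|Y|/4}\le CI$. If $|\mu|\le1$, let $O$ be the whole space. Otherwise let $O=\{|g|>|\mu|/2\}$, which has probability at most $2e^{-\mu^2/8}$, and apply H\"older's inequality. Outside $O$ we have $|Y|\le2|g/\mu|$ and $I\le3\mu^2$.

(iii) By (ii), $\E[Y^2e^{|Y|/4}]\le C/I$. Taylor's formula then gives $\log\E e^{\theta Y}\le\theta\E Y+C\theta^2/I$.

(iv) Put $v=e^{-2t}$, so that $2v-1>1/5$. The expectation is a Gaussian integral, equal to
\[
\Big(1+\frac{(v-1)^2}{2v-1}\Big)^{1/2}\exp\frac{\mu^2(1-e^{-t})^2}{2v-1}.
\]

(v) At $t=0$ the curvature is $\mu^2+3\mu g+2g^2$. For $|t|\le1/25$ it changes by at most
\[
\big[4(e^{2/25}-1)+\tfrac32(e^{1/25}-1)\big](\mu^2+g^2)\le\tfrac12(\mu^2+g^2).
\]
Thus $\kappa_{1/25}(w)\ge\mu^2/2+3\mu g+3g^2/2$. Finally, $\E\exp(-\mu^2/12-\mu g/2-g^2/4)=\sqrt{2/3}$.
\end{proof}

\subsection{Moments}

\begin{lemma}\label{lem:moments}
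The functions $\log\rho_Q$, $\log Z_P$ and $\log Z_Q$ have norm at most $C(m+D)$ in $L^2(Q)$.
\end{lemma}

\begin{proof}
With $u_e=s_e^2/\sigma_e^2$, we have $2D=\sum_e(\mu_e^2/\sigma_e^2+u_e-1-\log u_e)$. Hence
\begin{equation}\label{eq:size}
\sum_e\big(\mu_e^2/\sigma_e^2+u_e+|\log u_e|+\log I_e\big)\le C(m+D).
\end{equation}
Together with $\E Y^2\le C$, this handles $\log\rho_Q$. Next put $x_e=\log|w_e/\sigma_e|$. Then
\begin{equation}\label{eq:U}
\rho_P(e^{Bz}w)=(2\pi)^{-m/2}e^{-U(z)},\qquad U(z)=\sum_e\big(\tfrac12e^{2t_e}-t_e\big),\quad t=x+Bz .
\end{equation}
On $[-1,1]^H$ we have $U\le R(w):=C(m+\|x\|_1+\sum_ee^{2x_e})$, and $\|R\|_{L^2(Q)}\le C(m+D)$ by \eqref{eq:size}. With \eqref{eq:Zupper} for $P$, this gives $-CR\le\log Z_P\le0$. Finally, $\log Z_Q\le C(m+D)$ by \eqref{eq:Zupper}. In the other direction, $\E_Q[Z_P/Z_Q]=\E_{Q'}[Z_P/Z_Q]=1$, so $Q(\log Z_Q<\log Z_P-u)\le e^{-u}$ for $u>0$.
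\end{proof}

\subsection{The two proxies}

\paragraph{Item 1.}
Write $\Ent$ for differential entropy. By \eqref{eq:resample}, $\E\log(Z/\rho)=\E\Ent(\pi_w)$. By \eqref{eq:orbit}, it suffices to prove
\begin{equation}\label{eq:sandwich}
\tfrac12\log\det(2\pi e\Delta^{-1})\le\E\Ent(\pi_w)\le\tfrac12\log\det(14\pi e\Delta^{-1}).
\end{equation}
After a linear change of variables, the Gaussian logarithmic Sobolev inequality \cite{Gross} reads
\[
\Ent(\pi_w)\ge\tfrac12\log\det(2\pi\Delta^{-1})+h-\tfrac12\int|\Delta^{-1/2}\nabla\log\pi_w|^2\,d\pi_w .
\]
It applies because $\pi_w$ is smooth and decays faster than any exponential. At $w'=e^{Bz}w$, the score $\nabla\log\pi_w(z)$ is $B^\top(1-w'_e(w'_e-\mu_e))_e$. By \eqref{eq:resample}, the entries $1-w'_e(w'_e-\mu_e)$ are independent and centered, with variances $I_e$. The last integral thus has expectation $h$, which proves the lower bound.

For the upper bound, let $\hat z(w)=\Delta^{-1}B^\top\diag(I_e)X(w)$, where $X(w)_e=\log|w_e|-\E\log|w_e|$. This vector is centered, and its covariance is at most $7\Delta^{-1}$ by Lemma~\ref{lem:scalar}(i). Also $\hat z(w')=\hat z(w)+z$. The entropy of $\pi_w$ is at most its cross-entropy with $\N(-\hat z(w),7\Delta^{-1})$. By \eqref{eq:resample}, the expected cross-entropy is at most $\frac12\log\det(14\pi\Delta^{-1})+h/2$. This proves \eqref{eq:sandwich}.

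\paragraph{Item 2.}
Let $P=\N(0,\Id)$. Let $Q$ be $\N(1,s^2)$ on the edges of $\mathcal T$ and $\N(0,1)$ on the others, and let $s\to0$. The KL from $\N(1,s^2)$ to any centered Gaussian is at least $\frac12\log(1+s^{-2})$, so $J^\star\ge h\log(1/s)$. On the other hand, $\E\log\rho_Q=h\log(1/s)+O(m)$ and $-\E\log Z_P\le C\E R=O(m)$. Keeping only the edges of $\mathcal T$ gives $\det\Delta\ge s^{-2h}$. By item 1, $K=O(m)$ uniformly in $s$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In Appendices~\ref{app:prior}--\ref{app:filter}, a quantity attached to $w$ is called \emph{computable} if it can be approximated within a factor $e^{\pm\eps'}$, with failure probability $\delta'$, in time polynomial in $m$, $D$, $1/\eps'$, $\log(1/\delta')$ and the numbers $|\log|w_e/s_e||$ for the weights involved.

\subsection{Integration, and the prior term}\label{app:prior}

We use the following standard fact \cite{DFK,AK}. Let $\Omega\subset\R^d$ be a convex body lying between the centered balls of radii $1/\Lambda$ and $\Lambda$. Let $U$ be convex on $\Omega$ with $|U|\le\Lambda$, and let both be given by oracles. Then $\int_\Omega e^{-U}$ can be approximated within a factor $e^{\pm\eps'}$, with failure probability $\delta'$, in time $\poly(d,\log\Lambda,1/\eps',\log(1/\delta'))$.

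This form follows from the volume algorithm of \cite{DFK}. Find an $\eps'$-minimizer $z_0$ by the ellipsoid method, and round $U$ up to the levels $U(z_0)+i\eps'$, $i\ge1$. By convexity, each sublevel set contains an explicit ball of radius $\eps'/(2\Lambda^2)$. Hence only $O(d\log(2\Lambda/\eps')/\eps')$ levels matter, and it suffices to estimate their volumes.

The function $U$ in \eqref{eq:U} is convex. Since $e^{2t}/2-t\ge|t|$, it satisfies $U(z)\ge\|z\|_\infty-\|x\|_1$. It is at most $R(w)$ on $[-1,1]^H$. A cube of radius $\poly(m,R(w),1/\eps')$ therefore carries all but a fraction $\eps'$ of the integral, and $\log|U|$ is polynomially bounded above on that cube. So $Z_P(w)$ can be approximated in time $\poly(m,R(w),1/\eps',\log(1/\delta'))$.

\subsection{Well-connected networks}

\begin{lemma}\label{lem:wide}
Let $G$ be a DAG and $r=r(G)$. Given an auxiliary draw $w^0\sim Q$, there is a rescaling-invariant function $0\le Z^\circ\le Z$, computable at every $w$ with nonzero entries, such that for $w\sim Q$ independent of $w^0$,
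\[
\E[1-Z^\circ(w)/Z(w)]\le3m\,e^{-c/r}.
\]
\end{lemma}

\begin{proof}
Let $\tau=1/50$, $t(w)=\Pi(\log|w|-\log|w^0|)$ and $\check w=e^{-t(w)}w$. Since $t(e^{Bz}w)=t(w)+Bz$, the point $\check w$ lies on the orbit of $w$ and depends only on that orbit. Define
\[
Z^\circ(w)=1\big\{B^\top\diag(\kappa_\tau(\check w_e))B\succeq0\big\}\int_{\|Bz\|_\infty\le\tau}\rho(e^{Bz}\check w)\,dz ,
\]
where $\kappa_\tau$ is taken with $\mu_e$ on edge $e$. When the test succeeds, the integrand is log-concave on the polytope. The polytope lies between the cubes of radii $\tau/2$ and $m\tau$. Thus $Z^\circ$ is computable.

By \eqref{eq:resample}, $\E[Z^\circ/Z]$ is the probability that $\|t(w)\|_\infty\le\tau$ and the test succeeds. The first condition implies $\kappa_\tau(\check w_e)\ge\kappa_{2\tau}(w_e)$. So it suffices to bound two probabilities.

First, $\sum_f\Pi_{ef}^2\le r$ and $|\Pi_{ef}|\le r$. Lemma~\ref{lem:scalar}(iii) gives $\E e^{\theta t(w)_e}\le e^{C\theta^2r}$ for $|\theta|\le1/(4r)$. Taking $\theta=\pm c/r$ yields $\Pr(\|t(w)\|_\infty>\tau)\le2me^{-c/r}$.

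Second, let $a_e$ be the rows of $B(B^\top B)^{-1/2}$, so that $\sum_ea_ea_e^\top=\Id$ and $|a_e|^2\le r$. Put $M_e=-\kappa_{2\tau}(w_e)a_ea_e^\top/(6r)$. Jensen's inequality and Lemma~\ref{lem:scalar}(v) give
\[
\log\E e^{M_e}\preceq-\frac{\log(3/2)}{2r}\,a_ea_e^\top .
\]
Independent symmetric random matrices satisfy $\Pr(\lambda_{\max}(\sum_eM_e)\ge0)\le\tr\exp\sum_e\log\E e^{M_e}$ \cite[Theorem 3.6]{Tropp}. Hence $B^\top\diag(\kappa_{2\tau}(w_e))B$ is positive definite except with probability $he^{-c/r}$.
\end{proof}

\subsection{Cutting an LFCN into segments}\label{app:segments}

Fix $\eta\in(0,1/2)$ and $k=\lceil C\log(m/\eta)\rceil$. Let $S_1,\dots,S_p$ be the hidden layers of width below $k$, in order. Let $S_0$ and $S_{p+1}$ be the input and output layers. Segment $j$ consists of the edges whose head lies after $S_{j-1}$ and not after $S_j$. Its \emph{inner} layers, those strictly between $S_{j-1}$ and $S_j$, have width at least $k$.

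Put $y_j=z|_{S_j}$, with $y_0=y_{p+1}=0$. Integrating out the inner neurons gives
\begin{equation}\label{eq:factor}
Z(w)=\int\prod_{j=1}^{p+1}F_j(y_{j-1},y_j)\,dy_1\cdots dy_p .
\end{equation}
Here $F_j$ is the orbit integral of segment $j$, viewed as a network on its own, after rescaling its two end layers. We define a computable minorant $F_j^\circ\le F_j$ in three cases.

\emph{No inner layer.} The factor is explicit, and we take $F_j^\circ=F_j$.

\emph{One inner layer.} Again take $F_j^\circ=F_j$. Up to an explicit factor, it is a product of one-dimensional integrals $\int e^{-U}$ with
\[
U(t)=a_2e^{2t}+a_1e^t+a_0t+a_{-1}e^{-t}+a_{-2}e^{-2t}.
\]
Here $|a_i|\le\Lambda$ and $a_{\pm2}\ge1/\Lambda$, where $\Lambda\ge2$ and $\log\Lambda$ is polynomial. We may restrict to $|t|\le C\log(\Lambda/\eps')$, where $|U|,|U'|\le(\Lambda/\eps')^C$. Since $e^{2t}U'(t)$ is a quartic in $e^t$, $U$ has at most five intervals of monotonicity. Its sublevel sets are found by bisection, and the rounding argument of Appendix~\ref{app:prior} applies.

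\emph{At least two inner layers.} Take $F_j^\circ$ from Lemma~\ref{lem:wide}. We check that the segment has $r\le3/k$. An edge between inner layers of widths $a,b$ lies in a complete bipartite graph, where its resistance is $(a+b-1)/(ab)$. If an edge joins the ground to a neuron $v$ in an inner layer of width $a$, then that whole layer is joined to the ground. Send a unit flow from $v$ uniformly to an adjacent inner layer of width $b$, uniformly back to the layer of $v$, and then to the ground. Its energy, which bounds the resistance, is at most $1/b+1/(ab)+1/a$.

In all cases, \eqref{eq:resample} and the choice of $k$ give
\begin{equation}\label{eq:segloss}
\E\int(1-F_j^\circ/F_j)\,d\pi_w\le\eta .
\end{equation}

\subsection{Looking ahead by least squares}

Let $S'$ be the input layer or a hidden layer. Let $S$ be a hidden layer of width $d$, equal to $S'$ or after it. Let $E'$ be the set of edges whose head lies after $S'$. Restrict $B$ to the rows in $E'$, and to the columns in $S$ or after $S'$. Write this submatrix as $(y,z)\mapsto B'(y,z)$, with $y\in\R^S$, and put
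\[
\phi_w(y)=\int\rho'(e^{B'(y,z)}w)\,dz,\qquad\rho'=\prod_{e\in E'}\rho_e .
\]
Equip $\R^{E'}$ with the norm $\|t\|_I^2=\sum_eI_et_e^2$. Let $\mathsf Ty$ be the vector $B'(y,z)$ of least norm as $z$ varies. The map $\mathsf T$ is linear. It is injective because every retained neuron has a path to an output in $E'$. We measure lengths and volumes on $\R^S$ with the Euclidean norm $|y|=\|\mathsf Ty\|_I$, and define
\[
\hat y(w)=\arg\min_y\big\|\log|w_{E'}|-\mathsf Ty\big\|_I,\qquad
A=\{y:\ |y|\le\sqrt d,\ \|\mathsf Ty\|_\infty\le1/4\}.
\]
The range of $\mathsf T$ is orthogonal to every $B'(0,z)$. Consequently,
\begin{equation}\label{eq:equiv}
\hat y(e^{B'(y,z)}w)=\hat y(w)+y .
\end{equation}

\begin{lemma}\label{lem:look}
Let $w\sim Q$.
\begin{enumerate}
\item[(a)] For every fixed probability measure $\alpha$ on $A$, $\E[\phi_w(0)/\int\phi_w\,d\alpha]\le e^{Cd}$.
\item[(b)] $\vol A\ge e^{-Cd}$.
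\item[(c)] Let $\mathcal L$ be a list of $M_0\ge(2^d/\eta)^C$ independent copies of $\hat y(w)$, independent of $w$. Then $\Pr(\hat y(w)\notin\mathcal L+A)\le3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, it suffices to treat a point mass at $y\in A$. Obtain $w'$ from $w$ by resampling along the submatrix $B'(0,\cdot)$. Then
\[
\phi_w(y)/\phi_w(0)=\E[\rho'(e^{\mathsf Ty}w')/\rho'(w')\mid w].
\]
Jensen's inequality, \eqref{eq:resample} and Lemma~\ref{lem:scalar}(iv) give
\[
\E\frac{\phi_w(0)}{\phi_w(y)}\le\E\frac{\rho'(w)}{\rho'(e^{\mathsf Ty}w)}\le e^{C|y|^2}\le e^{Cd}.
\]

(b) We prove a more general bound. If $v_e\in\R^d$ satisfy $|v_e|\le1$ and $\sum_e|v_e|^4\le d$, then
\begin{equation}\label{eq:volume}
\vol\{y:\ |y|\le\sqrt d,\ |\langle v_e,y\rangle|\le1/4\text{ for all }e\}\ge e^{-Cd}.
\end{equation}
Let $\xi\sim\N(0,\Id/64)$. By the fourth moment bound, $\xi$ leaves slab $e$ with probability at most $3|v_e|^4/16$. \v{S}id\'ak's inequality \cite{Sidak} states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\xi$ lies in all slabs with probability at least $e^{-d/4}$. Moreover $\Pr(|\xi|^2>d)\le2^{d/2}e^{-16d}$, and the density of $\xi$ is at most $C^d$. This proves \eqref{eq:volume}.

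In orthonormal coordinates, write $\sqrt{I_e}(\mathsf Ty)_e=\langle a_e,y\rangle$. Then
\[
\sum_ea_ea_e^\top=\Id,\qquad\sum_e|a_e|^2=d,\qquad\hat y(w)=\sum_e\sqrt{I_e}\log|w_e|\,a_e .
\]
Apply \eqref{eq:volume} with $v_e=a_e/\sqrt{I_e}$.

(c) We cover a set of probability at least $1-2\eta$ for $\hat y(w)$ by $N_0\le(2^d/\eta)^C$ translates of $A/2$. This is enough. Indeed, split that set into $N_0$ cells, each inside one translate, with probabilities $q_i$. The probability that $\hat y(w)$ falls in a cell missed by $\mathcal L$ is $\sum_iq_i(1-q_i)^{M_0}\le N_0/M_0$, and two points of one cell differ by an element of $A$.

Call an edge \emph{heavy} if $|a_e|>1/I_e$, and \emph{light} otherwise. Then $\sum_{\rm heavy}I_e^{-2}\le d$. In the notation of Lemma~\ref{lem:scalar}, put $n_e=\lfloor\sqrt{I_e}Y_e\rfloor1_{O_e}$ on heavy edges and $n_e=0$ on light ones. Let $\zeta_e$ be $\sqrt{I_e}Y_e-n_e$ minus its mean. Then
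\[
\hat y(w)=\text{constant}+\sum_en_ea_e+\xi,\qquad\xi=\sum_e\zeta_ea_e .
\]

\emph{The integer part.} For a heavy edge and $i\ne0$, Lemma~\ref{lem:scalar}(ii) gives $\Pr(n_e=i)\le Ce^{-cI_e}e^{-|i|/(2\sqrt{I_e})}$. Hence
\[
\sum_i\Pr(n_e=i)^{1/2}\le1+C\sqrt{I_e}\,e^{-cI_e}\le1+CI_e^{-2}.
\]
By independence, the square roots of the probabilities of the values of the vector $(n_e)$ have sum $\Sigma\le e^{Cd}$. The values of probability below $(\eta/\Sigma)^2$ have total mass at most $\eta$. There are at most $(\Sigma/\eta)^2$ other values.

\emph{The remainder.} Consider the symmetric convex body
\[
\Theta=\{\theta:\ |\theta|\le\sqrt d,\ |\langle\sqrt{I_e}a_e,\theta\rangle|\le1/4\text{ for all light }e\}.
\]
Light edges satisfy $|\sqrt{I_e}a_e|^4\le|a_e|^2\le1$, so $\vol\Theta\ge e^{-Cd}$ by \eqref{eq:volume}. On heavy edges, $|\zeta_e|\le C(1+|g_e|)$, so $\zeta_e$ is sub-Gaussian with an absolute constant. On light edges, Lemma~\ref{lem:scalar}(iii) applies. Together these give
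\[
\E e^{\langle\theta,\xi\rangle}\le e^{C|\theta|^2}\le e^{Cd}\qquad(\theta\in\Theta).
\]
Cover $\Theta$ by $5^d$ translates of $\Theta/2$ with centers in $\Theta$. The supremum of $\langle\cdot,\xi\rangle$ over $\Theta$ is at most twice its maximum over the centers. By a union bound, with probability at least $1-\eta$ we have $\xi\in u\Theta^*$, where $\Theta^*$ is the polar body and $u=C(d+\log(1/\eta))\ge d$.

The Blaschke--Santal\'o inequality \cite{Santalo} bounds $\vol\Theta\cdot\vol\Theta^*$ by the squared volume of the unit ball. Thus $\vol\Theta^*\le(C/d)^d$. Since $A\subset d\Theta^*\subset u\Theta^*$, a packing argument covers $u\Theta^*$ by at most
\[
\vol(2u\Theta^*)/\vol(A/4)\le(Cu/d)^d\le e^{Cu}
\]
translates of $A/2$. We can therefore take $N_0\le(\Sigma/\eta)^2e^{Cu}$.
\end{proof}

\subsection{The particle filter}\label{app:filter}

For the chain \eqref{eq:factor}, let $\alpha_j$ be the measure in $y_j$ with density $\int F_1\cdots F_j\,dy_1\cdots dy_{j-1}$, and let $\beta_j(y_j)=\int F_{j+1}\cdots F_{p+1}\,dy_{j+1}\cdots dy_p$. The state spaces at $j=0$ and $j=p+1$ are single points of mass one. Thus $\alpha_0$ has mass one, $\beta_{p+1}=1$, and $Z=\int\beta_j\,d\alpha_j$ for every $j$.

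\paragraph{Windows and proposals.}
For $1\le j\le p$ we use Lemma~\ref{lem:look} twice, with independent lists of size $M_0=\lceil(2^k/\eta)^C\rceil$.

The choice $S'=S=S_j$ gives $\phi_w=\beta_j$, and objects $\hat y_j,A_j,\mathcal L_j$. Define the window
\[
\Omega_j=\mathcal L_j+A_j-\hat y_j(w).
\]
The choice $S'=S_{j-1}$, $S=S_j$ gives $\phi_w=F_j(0,\cdot)\beta_j$, and objects $\hat y'_j,A'_j,\mathcal L'_j$. Let $\gamma_j$ be the standard Gaussian density for the corresponding norm, and let $w^y$ be $w$ with layer $S_{j-1}$ rescaled by $e^y$. Define the proposal density
\[
q_j(y,y')=\frac1{M_0}\sum_{l\in\mathcal L'_j}\gamma_j\big(\hat y'_j(w^y)+y'-l\big).
\]
Set $\Omega_0=\Omega_{p+1}=\{0\}$ and $q_{p+1}=1$. Testing membership in $\Omega_j$, and evaluating or sampling $q_j$, require only linear algebra and a pass through a list. Finally, put
\[
\tilde F_j(y,y')=F_j^\circ(y,y')\,1\{y'\in\Omega_j,\ \|y'\|_\infty\le m/\eta\},
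\]
where the sup norm is in the original coordinates. Define $\tilde\alpha_j,\tilde\beta_j,\tilde Z$ from these factors.

This truncation loses little. For $w\sim Q$ and $z\sim\pi_w$, we have $y_j\notin\Omega_j$ with probability at most $3\eta$, by \eqref{eq:resample}, \eqref{eq:equiv} and Lemma~\ref{lem:look}(c). Also $\E\|z\|_\infty\le\E\|Bz\|_1\le2\sum_e\E|X_e|\le Cm$. With \eqref{eq:segloss}, this gives
\begin{equation}\label{eq:trunc}
0\le\E[1-\tilde Z/Z]\le Cm\eta .
\end{equation}

\paragraph{The filter.}
Start from $\hat\alpha_0=\alpha_0$. If $\hat\alpha_{j-1}$ has mass $a>0$, draw $N$ independent pairs $y^i\sim\hat\alpha_{j-1}/a$ and $y'^i\sim q_j(y^i,\cdot)$, and set
\[
\hat\alpha_j=\frac aN\sum_{i=1}^N\frac{\tilde F_j(y^i,y'^i)}{q_j(y^i,y'^i)}\,\delta_{y'^i}.
\]
If $a=0$, set $\hat\alpha_j=0$. The output $\hat Z$ is the mass of $\hat\alpha_{p+1}$. Its error is governed by
\[
W_j(y,y')=\underbrace{\frac{\alpha_{j-1}(\Omega_{j-1})\,\beta_{j-1}(y)}{Z}}_{W'_j}\cdot
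\underbrace{\frac{F_j(y,y')\,\beta_j(y')}{\beta_{j-1}(y)\,q_j(y,y')}}_{W''_j}.
\]
The next lemma combines the usual telescoping argument \cite{DM} with the truncation of \cite{CD}.

\begin{lemma}\label{lem:filter}
Fix $w$, the auxiliary draws and the lists. For every $M>0$,
\[
\frac{\E|\hat Z-\tilde Z|}Z\le\sum_{j=1}^{p+1}\Big(\frac M{\sqrt N}+2\pi_w\big(W_j(y_{j-1},y_j)>M\big)\Big).
\]
\end{lemma}

\begin{proof}
By induction, $\E\hat\alpha_j=\tilde\alpha_j$. Write
\[
\hat Z-\tilde Z=\sum_j\Big(\int\tilde\beta_j\,d\hat\alpha_j-\int\tilde\beta_{j-1}\,d\hat\alpha_{j-1}\Big).
\]
Given $\hat\alpha_{j-1}$, term $j$ is $a$ times a centered average of $N$ independent values of $\chi=\tilde F_j\tilde\beta_j/q_j$. Split $\chi$ according to whether it exceeds $\tau=MZ/\alpha_{j-1}(\Omega_{j-1})$. The part $\chi\le\tau$ contributes at most $\tau\,\E a/\sqrt N\le MZ/\sqrt N$. The other part contributes at most
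\[
2\iint\tilde F_j\tilde\beta_j1_{\chi>\tau}\,dy'\,d\tilde\alpha_{j-1}\le2Z\,\pi_w(W_j>M),
\]
because every truncated quantity is at most its untruncated version.
\end{proof}

\begin{lemma}\label{lem:weights}
For $M=(2^k/\eta)^C$ with $C$ large enough, $\E\,\pi_w(W_j>M)\le C\eta$ for all $j$. The expectation is over $w\sim Q$ and the lists.
\end{lemma}

\begin{proof}
By \eqref{eq:equiv}, replacing $w$ by $e^{Bz}w$ translates all factors, windows and proposals by the corresponding $y_j$. So $W_j(y_{j-1},y_j)$ at $w$ equals $W_j(0,0)$ at $e^{Bz}w$. By \eqref{eq:resample}, it suffices to bound $W_j(0,0)$ for $w\sim Q$. We have $W'_1=W''_{p+1}=1$, so fix $1\le j\le p$.

\emph{The factor $W''_j$.} Let $\phi=F_j(0,\cdot)\beta_j$, whose integral is $\beta_{j-1}(0)$. Then
\[
W''_j(0,0)\le\frac{\phi(0)\vol A'_j}{\int_{A'_j}\phi}\cdot\frac1{q_j(0,0)\vol A'_j}.
\]
Neither fraction depends on the normalization of Lebesgue measure. The first has expectation at most $e^{Ck}$ by Lemma~\ref{lem:look}(a). With probability at least $1-3\eta$ we have $\hat y'_j(w)\in\mathcal L'_j+A'_j$. One Gaussian in $q_j(0,0)$ is then evaluated at a point of norm at most $\sqrt k$. By Lemma~\ref{lem:look}(b), the second fraction is then at most $M_0e^{Ck}$.

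\emph{The factor $W'_{j+1}$.} Drop the index $j$. With probability at least $1-3\eta$ we have $\hat y(w)\in\mathcal L+A$. Then $\Omega\subset\mathcal D:=\mathcal L-\mathcal L+2A$, and
\[
W'_{j+1}(0)\le\frac{\alpha(\mathcal D)}{\alpha(A)}\cdot\frac{\beta(0)\,\alpha(A)}{\int_A\beta\,d\alpha}.
\]
The measure $\alpha$ and the function $\beta$ depend on disjoint sets of weights, so they are independent. By Lemma~\ref{lem:look}(a), the second fraction has expectation at most $e^{Ck}$.

For the first fraction, condition on $\mathcal L$. Apply \eqref{eq:resample} to the first $j$ segments, with the neurons of $S_j$ among the resampled ones. Resampling translates $\alpha$ by a draw from its normalization $\bar\alpha$. Hence, by Fubini's theorem,
\[
\E\frac{\alpha(\mathcal D)}{\alpha(A)}=\E\int\frac{\alpha(y+\mathcal D)}{\alpha(y+A)}\,\bar\alpha(dy)
=\E\int\bar\alpha(dy')\int_{y'-\mathcal D}\frac{\alpha(dy)}{\alpha(y+A)} .
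\]
The set $y'-\mathcal D$ is covered by $9^kM_0^2$ translates of $A/2$. Such a translate is contained in $y+A$ for each of its points $y$, so it contributes at most one to the inner integral. The expectation is therefore at most $9^kM_0^2$.

Three applications of Markov's inequality now show that $W_j(0,0)\le M_0^3e^{Ck}/\eta^3$ with probability at least $1-9\eta$, for each $1\le j\le p+1$.
\end{proof}

Take $N=\lceil M/\eta\rceil^2$. Lemmas~\ref{lem:filter} and~\ref{lem:weights}, with \eqref{eq:trunc}, give
\begin{equation}\label{eq:final}
\E|\hat Z/Z-1|\le Cm\eta .
\end{equation}
Since $k=O(\log(m/\eta))$, both $M_0$ and $N$ are polynomial in $m/\eta$.

The algorithm evaluates each $\tilde F_j$ only within a factor $e^{\pm\eps'}$, with failure probability $\delta'$. Take $\eps'=\delta'=\eta/(Nm)$. The probabilities used to select particles change by factors $e^{\pm2\eps'}$. So the exact and approximate filters can be coupled to select the same particles, except with probability $C\eta$. Their outputs then agree within a factor $e^{\pm\eta}$.

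\subsection{Proof of items 1 and 2}

Draw $T=\lceil C(m+D)^2/\eps^2\rceil$ independent samples from $Q$. By Lemma~\ref{lem:moments} and Chebyshev's inequality, the sample mean of $\log(Z_Q/Z_P)$ is within $\eps/10$ of $K$ with probability at least $0.99$. Estimate each $\log Z_P$ within $\eps/10$, with failure probability $0.01/T$, as in Appendix~\ref{app:prior}.

Let $\eta=c\eps/(mT)$. For an LFCN, \eqref{eq:final}, the coupling above and Markov's inequality show that all $T$ estimates of $\log Z_Q$ are within $\eps/5$, with probability at least $0.99$. For a DAG that meets the resistance condition with a small enough constant, the bound in Lemma~\ref{lem:wide} is at most $\eta$. Estimating $Z^\circ$ then gives the same conclusion. Adding $\eps/2$ to the average yields $K\le\hat K\le K+\eps$.

By Markov's inequality, with probability at least $0.99$, the values $R(w)$ and the log-moduli of the standardized weights are polynomially bounded for all samples and auxiliary draws. The cut-off $\|y_j\|_\infty\le m/\eta$ extends this to every point where a segment integral is evaluated. On this event the running time is polynomial, and we abort a run that exceeds the corresponding budget. A run succeeds with probability above $0.9$. The median of $O(1+\log(1/\delta))$ runs proves item 1.

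The proxy $K_0$ involves only $\rho_Q$, $Z_P$ and $\det\Delta$. So on every DAG the same procedure estimates it within $0.01$. Since $\frac12\log7<0.973$, adding $0.985h$ to the estimate proves item 2 by Proposition~\ref{prop:logdet}.

\subsection{Proof of item 3}

We adapt the reduction of Gillis and Glineur \cite{GG} for weighted rank-one approximation. Let $M\in\{0,1\}^{n\times n}$, $n\ge2$, be the adjacency matrix of a bipartite graph. Let $b$ be its number of edges minus the largest number of edges of a complete bipartite subgraph (a \emph{biclique}). Computing $b$ is NP-hard \cite{Peeters}. Put
\[
\tau=\frac1{20n^2},\qquad\omega=\Big(\frac{32n(n+1)}{\tau^2}\Big)^2,\qquad
\Gamma(x)=\sum_{i,j}c_{ij}(x_{ij}-M_{ij})^2,
\]
where $c_{ij}=1$ if $M_{ij}=1$ and $c_{ij}=\omega$ otherwise.

Take the LFCN with widths $1,n,n,1$ and no biases, and let $T$ be a large power of $n$. Under $Q$, every weight is $\N(1,T^{-2})$. Under $P$, the middle weight $(i,j)$ is $\N(M_{ij},1/(Tc_{ij}))$ and the other weights are $\N(0,1)$. Then $D\le\poly(n,T)$. Below, $\poly(n)$ does not depend on $T$.

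\emph{Upper bound on $J^\star$.} Let $u_i=v_j=1$ on the vertices of a largest biclique, and let the other $u_i,v_j$ equal $1/\omega$. Then $\Gamma(uv^\top)\le b+n^2/\omega\le b+1/10$. Rescale $Q$ by $1/u_i$ on the first hidden layer and by $v_j$ on the second. The middle means become $uv^\top$, and all edge factors lie in $[\omega^{-2},\omega]$. The Gaussian KL formula gives
\[
J^\star\le\tfrac T2\big(b+\tfrac1{10}\big)+\poly(n)\log T .
\]

\emph{Lower bound on $K$.} Let $f(w)$ be the infimum of $\Gamma(x)$ over the middle matrices $x$ of all rescalings of $w$. This function is invariant and upper semicontinuous. We claim that $f(w)\ge b-1/10$ whenever all middle weights lie in $[1/2,2]$.

In that case every such $x$ is positive and satisfies $x_{ij}x_{i'j'}\ge x_{ij'}x_{i'j}/16$. As $b\le n^2$, we may assume $\Gamma(x)\le n^2$. Then all entries are at most $n+1$, and entries with $M_{ij}=0$ are at most $n/\sqrt\omega$. If row $i$ and column $j$ each contain an entry at least $\tau$, then
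\[
x_{ij}\ge\frac{\tau^2}{16(n+1)}>\frac n{\sqrt\omega},
\]
so $M_{ij}=1$. These rows and columns thus form a biclique. At least $b$ edges therefore have $x_{ij}<\tau$, and $\Gamma(x)\ge b(1-\tau)^2\ge b-1/10$. This proves the claim.

Under $Q$, the condition of the claim holds with probability at least $1-4n^2/T^2$. Under $P$, $Tf$ is at most a chi-square variable with $n^2$ degrees of freedom, so $\E_Pe^{(T-1)f/2}\le T^{n^2/2}$. Apply the Donsker--Varadhan inequality to $K=\KL(Q'\|P)$, using $\E_{Q'}f=\E_Qf$ and $f\ge0$:
\[
K\ge\tfrac{T-1}2\,\E_Qf-\tfrac{n^2}2\log T\ge\tfrac T2\big(b-\tfrac1{10}\big)-\poly(n)\log T .
\]
If $T$ is a large enough power of $n$, depending on $a$, then every $\hat K\in[K-m^a,J^\star+m^a]$ satisfies $|2\hat K/T-b|\le1/5$. Rounding recovers $b$.\qed

\end{document}
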